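# Among Rényi entropies, only Shannon's always finds the shape direction of a scale mixture of skew-normal vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Arevalillo and Navarro showed that, under a moment condition on the mixing variable $S$, the most skewed projection of a scale mixture of skew-normal (SMSN) vectors lies along the shape vector. We determine how far this finding extends from skewness to non-normality, measured by the variance-standardized Rényi entropy of order $q\in(0,\infty)$. For $q=1$ the shape vector gives the unique maximum whenever $E(S^2)$ and $E|\log S|$ are finite. For each $q\ne1$ we construct a weakly slanted SMSN vector that meets the moment condition and whose shape direction is the unique *minimum*. For $q>1$ we obtain, at every slant, the best possible lower bound on the advantage of the shape projection over a symmetric one. For the Friedman–Tukey index ($q=2$), the shape direction is optimal for all mixing distributions with finite index if and only if the canonical slant is at least a constant lying between 15 and 16. All results concern population indices.

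*Keywords:* Scale mixture of skew-normal distributions. Projection pursuit. Negentropy. Rényi entropy.

## 1. Introduction

The multivariate skew-normal (SN) distribution describes a departure from normality along a single direction (Azzalini and Capitanio, 1999, 2014). Its normalized density is

$$2\phi_p(\boldsymbol z;\bar{\boldsymbol\Omega})\,\Phi(\boldsymbol\alpha'\boldsymbol z),\qquad \boldsymbol z\in\mathbb R^p,\tag{1}$$

where $\bar{\boldsymbol\Omega}$ is a full rank correlation matrix and $\boldsymbol\alpha$ regulates the asymmetry. Multiplication by an independent positive variable $S$ produces the SMSN family of Branco and Dey (2001).

Loperfido (2010) proved that the shape vector gives the most skewed projection of an SN vector. Arevalillo and Navarro (2018, 2020) extended this to SMSN vectors with finite third moments such that

$$\frac4\pi E^2(S)\ge E(S^2).\tag{2}$$

They later recast it as an eigenvector problem (Arevalillo and Navarro, 2021). Their motivation is projection pursuit, which seeks the least normal projection. Skewness records only one feature of non-normality, whereas the classical indices of projection pursuit use the whole density. They include Shannon's negentropy (Huber, 1985) and the index of Friedman and Tukey (1974), whose population form corresponds to the Rényi entropy of order two (Jones and Sibson, 1987).

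This paper asks which entropy indices always select the shape direction. For an SN vector, each projection is a multiple of the shape projection plus independent normal noise, so the entropy power inequality settles the Shannon case. Arevalillo and Navarro (2019) study the negentropy of that model. The argument does not cover scale mixtures, because the two summands share the factor $S$ and the symmetric projections are themselves non-normal. Entropy formulas are available for skew-elliptical laws (Arellano-Valle et al., 2013), but we know of no result locating the optimal direction for a general mixing distribution.

We show that, subject to the integrability conditions stated below, the answer is exactly the order $q=1$. We also compute the worst possible loss for each $q>1$. The closest precedent for our negative results is Pham et al. (2008), who showed that Rényi entropies may fail to separate independent sources.

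Section 2 recalls the SMSN model. Section 3 contains the main results and some examples. Section 4 finds the exact threshold for the Friedman–Tukey index, and Section 5 gives concluding remarks.

## 2. Scale mixtures of skew-normal distributions

**Definition 1.** Let $\boldsymbol Z$ have density (1), let $S>0$ be independent of $\boldsymbol Z$ with distribution $H$, and let $\boldsymbol\omega$ be a positive diagonal matrix. We write $\boldsymbol X\sim SMSN_p(\boldsymbol\xi,\boldsymbol\Omega,\boldsymbol\alpha,H)$ for $\boldsymbol X=\boldsymbol\xi+\boldsymbol\omega S\boldsymbol Z$, where $\boldsymbol\Omega=\boldsymbol\omega\bar{\boldsymbol\Omega}\boldsymbol\omega$.

Throughout, $p\ge2$, $\boldsymbol\alpha\neq\boldsymbol 0$ and $E(S^2)<\infty$. The shape vector is $\boldsymbol\eta=\boldsymbol\omega^{-1}\boldsymbol\alpha$, and the canonical slant is $\alpha_*=(\boldsymbol\eta'\boldsymbol\Omega\boldsymbol\eta)^{1/2}$ (Capitanio, 2020).

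Let $Z_\lambda$ have density $2\phi(z)\Phi(\lambda z)$, independently of $S$, and put $Y_\lambda=SZ_\lambda$. The SN family is closed under linear maps (Azzalini and Capitanio, 2014, Chapter 5). Hence, up to location, scale and sign, $\boldsymbol d'\boldsymbol X$ is distributed as $Y_\lambda$, where

$$\delta:=\frac{\lambda}{\sqrt{1+\lambda^2}}=\frac{|\boldsymbol d'\boldsymbol\Omega\boldsymbol\eta|}{\sqrt{(1+\alpha_*^2)\,\boldsymbol d'\boldsymbol\Omega\boldsymbol d}}.\tag{3}$$

Thus $\lambda$ ranges over $[0,\alpha_*]$, and $\lambda=\alpha_*$ exactly when $\boldsymbol d\propto\boldsymbol\eta$. We call the projections with $\lambda=0$ *symmetric*.

We use the notation

$$b=\sqrt{2/\pi},\qquad \kappa=1-b^2,\qquad c=b^2\frac{E^2(S)}{E(S^2)}\le b^2,\qquad m(x)=2\Phi(x)-1.$$

Then $\operatorname{Var}Y_\lambda=E(S^2)(1-c\delta^2)$, and (2) reads $c\ge1/2$. Let $N$ be standard normal and independent of $S$, and put $G=|N|$ and $R=SG$. The density $f_\lambda$ of $Y_\lambda$ satisfies

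$$f_\lambda(\pm y)=f_0(y)\{1\pm\bar m(y)\},\qquad \bar m(y)=E\{m(\lambda G)\mid R=y\},\qquad y>0.\tag{4}$$

We need three classical identities:

$$E\{m(a_1N)m(a_2N)\}=b^2\arctan\frac{a_1a_2}{\sqrt{1+a_1^2+a_2^2}},\tag{5}$$

$$1-m(x)^2=\frac4\pi\int_0^{\pi/4}e^{-x^2/(2\cos^2\theta)}\,d\theta,\tag{6}$$

$$1-m(x)=\frac2\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\theta)}\,d\theta,\qquad x\ge0.\tag{7}$$

The first is Sheppard's formula for the correlation between the signs of two normal variables. The second is the planar normal measure of the exterior of a square, written in polar coordinates. The third is the formula of Craig (1991).

## 3. Non-normality maximization

For a variable $Y$ with density $f$, let $h_q(Y)=(1-q)^{-1}\log\int f^q$ if $q\ne1$, and let $h_1(Y)=-\int f\log f$. The non-normality index of order $q$ is

$$J_q(Y)=h_q(N)+\tfrac12\log\operatorname{Var}Y-h_q(Y).$$

It is affine invariant, and $J_1$ is the negentropy. By (3), maximizing $J_q(\boldsymbol d'\boldsymbol X)$ amounts to maximizing

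$$\Delta_q(\lambda)=J_q(Y_\lambda)-J_q(Y_0),\qquad 0\le\lambda\le\alpha_*,$$

provided that $J_q(Y_0)$ is finite. For $q=1$ this is guaranteed by $E|\log S|<\infty$, since $h_1(Y_0)\ge h_1(N)+E\log S$.

Put $\psi(u)=\frac12\{(1+u)\log(1+u)+(1-u)\log(1-u)\}$, so that $\psi'=\operatorname{artanh}$. From (4),

$$\Delta_1(\lambda)=D(\lambda)+\tfrac12\log(1-c\delta^2),\qquad D(\lambda)=E\,\psi(\bar m(R)),\tag{8}$$

and, for $q\neq 1$,

$$\Delta_q(\lambda)=\frac1{q-1}\log\frac{\int f_\lambda^q}{\int f_0^q}+\tfrac12\log(1-c\delta^2).\tag{9}$$

The two terms compete: slant lowers the entropy, but it also lowers the variance.

### 3.1. Main contribution

Two auxiliary lemmas control the effect of mixing on $D'$. Write $w(x)=\operatorname{artanh}m(x)$, $k(x)=xm'(x)$ and

$$B(x,t)=\psi(m(x))-\psi(m(t))-w(t)\{m(x)-m(t)\}.$$

**Lemma 1.** *Let $U$ be a positive variable with finite variance. Define $u$ by $m(u)=E\,m(U)$, and put $P=E[k(U)\{w(U)-w(u)\}]$. Then*

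$$P\le2E\,B(U,u),\qquad P+b^2E\{U^2B(U,u)\}\le b^2\operatorname{Var}U.$$

**Proof.** For $t>0$ define

$$g(t)=\frac{m(t)m'(t)}t,\qquad v(t)=\frac{k(t)}{m(t)},\qquad \Theta(t)=\frac{t^2}{m(t)},$$

so that $g\Theta=k$. Since $1/v(t)=\int_0^1e^{t^2(1-s^2)/2}ds$, the function $v$ is decreasing and less than one. Hence $\Theta'(t)=t\{2-v(t)\}/m(t)>0$.

By (6), $F(s)=1-m(\sqrt s)^2$ is a mixture of decaying exponentials with rates in $[1/2,1]$. Moreover, $g(t)=-F'(t^2)$ and $g(0+)=b^2$. As $F$ is log-convex, the function $g(t)/\{1-m(t)^2\}=m(t)w'(t)/t$ decreases from $b^2$. Consequently,

$$g\le b^2(1-m^2),\qquad w'(t)\le\frac{b^2t}{m(t)},\qquad \frac{tw''(t)}{w'(t)}\le1-v(t).\tag{10}$$

Also $-F''/F'\in[1/2,1]$, so Cauchy's mean value theorem gives

$$\frac12\le\frac{g(t)-g(x)}{m(x)^2-m(t)^2}\le1,\qquad t\ne x.\tag{11}$$

Fix $x>0$ and write $\mu(t)=m(x)-m(t)$. We claim that

$$\frac{g(t)-g(x)}{\mu(t)}\ge b^2m(x).\tag{12}$$

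If $m(t)\ge b^2m(x)$, then (11) bounds the left side below by $\frac12(1+b^2)m(x)\ge b^2m(x)$. Otherwise $t<x$. Applying (11) with one argument tending to zero gives $g(t)\ge b^2-m(t)^2$. Together with (10), this yields
$$g(t)-g(x)\ge b^2m(x)^2-m(t)^2\ge b^2m(x)\mu(t),$$
which proves the claim.

Now define

$$A(x,t)=k(x)\{w(x)-w(t)\}-tw'(t)\mu(t),\qquad C(x,t)=\mu(t)\{\Theta(x)-\Theta(t)\}.$$

The functions $A$, $B$ and $C$ vanish at $t=x$. Differentiation in $t$ shows that

$$A(x,u)=\int_u^xKw'\mu\,dt,\qquad B(x,u)=\int_u^xw'\mu\,dt,\qquad C(x,u)=\int_u^xL\,\frac{t}{m(t)}\,\mu\,dt,$$

where

$$K=1+\frac{tw''(t)}{w'(t)}+\frac{k(x)-k(t)}{\mu(t)},\qquad L=2-v(t)+g(t)\frac{\Theta(x)-\Theta(t)}{\mu(t)}>0.$$

Whether $x>u$ or $x<u$, the operation $\int_u^x(\cdot)\,\mu\,dt$ preserves inequalities. From (10) and $g\Theta=k=vm$ we get

$$K\le2+\frac{g(x)\Theta(x)-v(t)m(x)}{\mu(t)}=2+m(x)\frac{v(x)-v(t)}{\mu(t)}\le2,$$

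$$L=2+\frac{g(t)\Theta(x)-v(t)m(x)}{\mu(t)}.$$

Thus $L-K\ge b^2m(x)\Theta(x)=b^2x^2$ by (12). Using the bound on $w'$ in (10), we conclude that

$$A(x,u)\le2B(x,u),\qquad A(x,u)+b^2x^2B(x,u)\le b^2C(x,u).$$

Finally, $E\,A(U,u)=P$ by the definition of $u$, and the Cauchy–Schwarz inequality gives

$$E\,C(U,u)=E(U^2)-E\{m(U)\}\,E\{U^2/m(U)\}\le\operatorname{Var}U.\qquad\blacksquare$$

Let $D_0$ denote the function $D$ for $S\equiv1$, and put $\bar w=\operatorname{artanh}\bar m$.

**Lemma 2.** *For $\lambda>0$, we have $\lambda D'(\lambda)=E\{k(\lambda G)\bar w(R)\}$ and*

$$D_0'(\lambda)-D'(\lambda)\le\frac{b^2\lambda}{1+3\lambda^2/\pi}\,E\operatorname{Var}(G\mid R).$$

**Proof.** Jensen's inequality gives $0\le\bar w(R)\le E\{w(\lambda G)\mid R\}$. The bound increases with $\lambda$, and it has moments of all orders because $w(x)=O(1+x^2)$. This justifies the differentiations under the expectation made in this proof. Differentiating $D$ in (8) proves the first assertion.

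We next obtain a second expression for $D'$. Fix $\lambda$ and put
$$\Psi(z,s)=m(\lambda z)\bar w(sz)-\log\cosh\bar w(sz),$$
so that $|\Psi(z,s)|\le\bar w(sz)$. Since $\psi(u)=\max_y(uy-\log\cosh y)$, conditioning on $R$ gives, for $\ell>0$,

$$D(\ell\lambda)\ge E\,\Psi(\ell G,S)=E\left[\Psi(G,S)\,\ell^{-1}e^{(1-\ell^{-2})G^2/2}\right].$$

Equality holds at $\ell=1$, so the derivatives agree there:

$$\lambda D'(\lambda)=E\{(G^2-1)\Psi(G,S)\}.$$

Set $U=\lambda G$ and $u=m^{-1}(\bar m(R))$. Then $B(U,u)=\psi(m(U))-\Psi(G,S)$. Subtracting each expression for $\lambda D'$ from its counterpart for $S\equiv1$, we find that $\bar P=\lambda(D_0'-D')$ satisfies

$$\bar P=E[k(U)\{w(U)-w(u)\}]=E\{(G^2-1)B(U,u)\}.$$

Apply Lemma 1 conditionally on $R$ and take expectations. Its first inequality gives

$$E\{U^2B(U,u)\}=\lambda^2\{\bar P+E\,B(U,u)\}\ge\tfrac32\lambda^2\bar P.$$

Its second inequality then gives $(1+\frac32b^2\lambda^2)\bar P\le b^2\lambda^2E\operatorname{Var}(G\mid R)$. $\blacksquare$

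**Theorem 1.** *Let $\boldsymbol X\sim SMSN_p(\boldsymbol\xi,\boldsymbol\Omega,\boldsymbol\alpha,H)$, with $E(S^2)$ and $E|\log S|$ finite. Then $\Delta_1'(\lambda)>0$ for every $\lambda>0$. Consequently, the direction of $\boldsymbol\eta$ is the only local or global maximizer of $J_1(\boldsymbol d'\boldsymbol X)$.*

**Proof.** Put $r=\sqrt{1+\lambda^2}$ and $T=r^2D'(\lambda)/(b^2\lambda)$. The squared correlation between $G$ and $R$ is
$$\rho=\frac{\kappa c}{b^2(1-c)}\in(0,1].$$
Differentiating (8), we see that the assertion is equivalent to

$$T>\frac{c/b^2}{1+(1-c)\lambda^2}=\frac{\rho}{\kappa r^2+b^2\rho}.\tag{13}$$

Let $T_0$ be the value of $T$ for $S\equiv1$. Integration by parts, the Cauchy–Schwarz inequality, the identity $E\,m'(\lambda G)=b/r$ and (5) give

$$T_0=\frac1{b^2}E\frac{m'(\lambda G)^2}{1-m(\lambda G)^2}\ge\tau:=\frac1{r^2\{1-b^2\arcsin(\delta^2)\}}>\frac1{1+\kappa\lambda^2}.$$

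Since $\operatorname{Var}G=\kappa$, comparison with the linear regression of $G$ on $R$ gives $E\operatorname{Var}(G\mid R)\le\kappa(1-\rho)$. By Lemma 2, inequality (13) therefore holds whenever

$$\tau>Q(\rho):=\beta\kappa(1-\rho)+\frac{\rho}{\kappa r^2+b^2\rho},\qquad \beta=\frac{1+\lambda^2}{1+3\lambda^2/\pi}<\frac\pi3.\tag{14}$$

We verify (14) for $\lambda^2\le7.2$, and we prove (13) directly for larger slants.

*Case 1: $\lambda^2\le1$.* The function $Q$ is concave. Since $2\kappa+\kappa^2<3/\pi$,
$$Q'(1)=\kappa r^2\{(1+\kappa\lambda^2)^{-2}-(1+3\lambda^2/\pi)^{-1}\}\ge0.$$
Thus $Q(\rho)\le Q(1)=(1+\kappa\lambda^2)^{-1}<\tau$.

*Case 2: $1\le\lambda^2\le7.2$.* Put $\beta_0=\pi/3$ and $y=\kappa r^2+b^2\rho$. Then

$$b^2\left(\frac\rho y-\beta_0\kappa\rho\right)=1+\beta_0\kappa^2r^2-\frac{\kappa r^2}y-\beta_0\kappa y\le(1-\sqrt{\beta_0}\,\kappa r)^2.$$

The left side is nonpositive when $\sqrt{\beta_0}\,\kappa r\ge1$. As $\beta_0\kappa<0.3806$ and $\sqrt{\beta_0}\,\kappa>0.3718$, it follows that

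$$rQ(\rho)\le0.3806\,r+\frac\pi2\,r\,(1-0.3718\,r)_+^2.\tag{15}$$

On the other hand, $r\tau=\frac{\pi}{2\sqrt2}\frac{\sin\theta}{\theta}$ with $\theta=\arcsin\{1/(\sqrt2\,r)\}$. Hence $r\tau$ increases with $r$. It exceeds $1.06$ at $r^2=2$ and $1.097$ at $r^2=7$.

For $2\le r^2\le7$, we use $\frac\pi2r(1-0.3718r)\le\pi/(8\cdot0.3718)<1.06$ in (15) to get
$$rQ\le0.3806r+1.06(1-0.3718r)<1.06.$$
For $7\le r^2\le8.2$, the two terms in (15) are less than $1.090$ and $0.002$. This proves (14) in both ranges.

*Case 3: $\lambda^2\ge7.2$.* Let $W$ be independent of $S$, with density $ze^{-z^2/2}$ on $z>0$. Write $\mathrm{KL}$ for the Kullback–Leibler divergence between the laws of two variables. The first assertion of Lemma 2 and (4) give

$$2\lambda T=2E\,\bar w(SW/r)=\mathrm{KL}(SW/r\,\|-Y_\lambda)-\mathrm{KL}(SW/r\,\|\,Y_\lambda).$$

Apply the data processing inequality to each term. The first divergence is at least $-\log\Pr(Y_\lambda<0)$, where $\Pr(Y_\lambda<0)=\pi^{-1}\arcsin(1/r)$. The second is at most

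$$\mathrm{KL}(W/r\,\|\,Z_\lambda)=\log(r/b)+E\log W-\delta^2-E\log\Phi(\delta W).$$

Here $E\log W=(\log2-\gamma_E)/2$, with $\gamma_E$ Euler's constant. By concavity of the logarithm, $\log\Phi(x)\ge-\{1-m(x)\}\log2$ for $x\ge0$. Also $E\,m(\delta W)=\delta/\sqrt{1+\delta^2}$. Therefore

$$2\lambda T\ge\frac{\log\pi+\gamma_E}2+\delta^2-\left(1-\frac\delta{\sqrt{1+\delta^2}}\right)\log2-\log\left(r\arcsin\frac1r\right).$$

The right side increases with $\lambda$. At $\lambda^2=7.2$ it exceeds $0.860+0.878-0.220-0.022=1.496$.

The right side of (13), multiplied by $2\lambda$, is at most $2\lambda/(1+\kappa\lambda^2)$. This decreases for $\lambda^2>1/\kappa$ and is less than $1.485$ at $\lambda^2=7.2$. Hence (13) holds.

The assertion about directions follows from (3). $\blacksquare$

Theorem 1 needs neither (2) nor a third moment. The next result shows that it has no analogue for any other order, even when (2) holds and $S$ takes only two values.

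**Theorem 2.** *Let $q\in(0,\infty)$ with $q\ne1$, and choose $s>0$ such that $(q-1)(s-1)<0$. Let $S=s$ with probability $\varepsilon$ and $S=1$ otherwise. For every sufficiently small $\varepsilon>0$, condition (2) holds and $\Delta_q$ is strictly decreasing on some interval $[0,\lambda_0]$ with $\lambda_0>0$. Thus, if $\alpha_*\le\lambda_0$, the direction of $\boldsymbol\eta$ is the unique minimizer of $J_q(\boldsymbol d'\boldsymbol X)$, and the maximizers are exactly the symmetric projections.*

**Proof.** Condition (2) holds because $c\to b^2>1/2$ as $\varepsilon\to0$.

Locally in $\lambda\in\mathbb R$, the first two $\lambda$-derivatives of $f_\lambda(y)^q$ are bounded by a polynomial in $|y|$ times $f_0(y)^q$. So $\Delta_q$ is an even $C^2$ function, and it suffices to prove that $\Delta_q''(0)<0$. With integrals over $(0,\infty)$, formulas (4) and (9) give

$$\frac{\Delta_q''(0)}{b^2}=q\,\frac{\int f_0^q\,E^2(G\mid R=y)\,dy}{\int f_0^q}-\frac{E^2(S)}{E(S^2)}.$$

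Since $-yf_0'(y)=f_0(y)E(G^2\mid R=y)$, integration by parts yields $q\int f_0^qE(G^2\mid R=y)\,dy=\int f_0^q$. Hence

$$\frac{\Delta_q''(0)}{b^2}=\frac{\operatorname{Var}S}{E(S^2)}-q\,\frac{\int f_0^q\operatorname{Var}(G\mid R=y)\,dy}{\int f_0^q}.$$

Write $\phi_s(y)=s^{-1}\phi(y/s)$. For our two-point law,

$$\operatorname{Var}(G\mid R=y)=\varepsilon(1-\varepsilon)\frac{(s-1)^2y^2}{s^2}\,\frac{\phi(y)\phi_s(y)}{f_0(y)^2}.$$

Fatou's lemma and a Gaussian integral now give

$$\limsup_{\varepsilon\downarrow0}\frac{\Delta_q''(0)}{b^2\varepsilon(s-1)^2}\le1-\frac{q\int y^2\phi^{q-1}\phi_s}{s^2\int\phi^q}=1-\left\{\frac q{1+(q-1)s^2}\right\}^{3/2}.$$

The last expression is read as $-\infty$ if $1+(q-1)s^2\le0$. It is negative by the choice of $s$. $\blacksquare$

### 3.2. The best possible lower bound for $q>1$

Theorem 2 concerns weak slants. For $q>1$ the worst case can be computed at every slant. Let $\chi$ be the square root of a chi-squared variable with $1/q$ degrees of freedom, and define

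$$M_q(\lambda)=E\,m(\lambda\chi)=1-\frac2\pi\int_0^{\pi/2}\left(1+\frac{\lambda^2}{\sin^2\theta}\right)^{-1/(2q)}d\theta.\tag{16}$$

The second equality follows from (7). Put

$$\Lambda_q(\lambda)=\frac1{q-1}\log\frac{(1+M_q(\lambda))^q+(1-M_q(\lambda))^q}2+\frac12\log(1-b^2\delta^2).$$

**Theorem 3.** *Let $1<q<\infty$. Every mixing distribution with $E(S^2)<\infty$ and $f_0\in L^q$ satisfies*

$$\Delta_q(\lambda)\ge\Lambda_q(\lambda),\qquad\lambda\ge0.$$

*The bound is best possible. There are mixing distributions $H_n$, compactly supported in $(0,1]$, for which $\Delta_q(\lambda)\to\Lambda_q(\lambda)$ at every $\lambda$. They converge in total variation to the point mass at one, and they satisfy (2) for large $n$.*

**Proof.** Let $\|\cdot\|$ be the norm of $L^q(0,\infty)$, and put $f_\pm(y)=f_\lambda(\pm y)$. By (7),

$$f_-(y)=\frac2\pi\int_0^{\pi/2}f_0\left(y\sqrt{1+\lambda^2/\sin^2\theta}\right)d\theta.$$

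Minkowski's inequality and (16) give $x:=\|f_-\|/\|f_0\|\le1-M_q$. Since $f_++f_-=2f_0$, we also have $\|f_+\|/\|f_0\|\ge2-x$. The function $x^q+(2-x)^q$ decreases on $[0,1]$, so

$$\frac{\int_{\mathbb R} f_\lambda^q}{\int_{\mathbb R} f_0^q}\ge\frac{(1-M_q)^q+(1+M_q)^q}2.$$

The lower bound follows from (9) and $c\le b^2$.

To prove sharpness, let $K_n$ have density $a_ns^{-1/q}$ on $[e^{-n},1]$. The normalizing constant satisfies $a_n\to1-1/q>0$. Let $H_n$ give weight $\varepsilon_n=n^{-1/(2q)}$ to $K_n$ and the remaining weight to the point one. Then $H_n$ converges as stated and $c\to b^2$.

Let $\varphi$ be any of the functions $\phi(z)$ and $2\phi(z)\Phi(\pm\lambda z)$, for $z>0$. Its scale mixture under $K_n$ is

$$\varphi_n(y)=a_ny^{-1/q}\int_y^{ye^n}z^{1/q-1}\varphi(z)\,dz.$$

The ranges $y>1$ and $y<e^{-n}$ contribute $O(1)$ to $\|\varphi_n\|^q$. On the remaining range substitute $y=e^{-nt}$, with $0<t<1$. Dominated convergence gives

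$$\|\varphi_n\|\sim a_nn^{1/q}\int_0^\infty z^{1/q-1}\varphi(z)\,dz.$$

Since $\varepsilon_nn^{1/q}\to\infty$, the atom of $H_n$ makes a negligible contribution to these norms. The density of $\chi$ is proportional to $z^{1/q-1}\phi(z)$, so under $H_n$ we have $\|f_\pm\|/\|f_0\|\to1\pm M_q(\lambda)$. Substitution in (9) completes the proof. $\blacksquare$

As $\lambda\to0$, we have $M_q(\lambda)\sim b\lambda E\chi$. Using $qE(\chi^2)=1$, we obtain

$$\Lambda_q(\lambda)=-\frac{q\operatorname{Var}\chi}{\pi}\,\lambda^2+o(\lambda^2).\tag{17}$$

### 3.3. Examples

#### 3.3.1. The skew-t, skew-slash and skew double exponential distributions

Theorem 1 applies to the skew-t distribution with $\nu>2$ degrees of freedom, to the skew-slash distribution with tail parameter greater than two, and to every skew double exponential distribution. In each case $E(S^2)$ and $E|\log S|$ are finite. This includes tail parameters in $(2,3]$, for which moment skewness is undefined.

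#### 3.3.2. Orders close to one

The failure for $q>1$ does not fade as $q$ approaches one. By (16), $M_q(\lambda)\to b^2\arctan\lambda$ as $q\downarrow1$. For $\alpha_*=3$, this gives

$$\lim_{q\downarrow1}\Lambda_q(3)=\psi(b^2\arctan3)+\tfrac12\log(1-0.9\,b^2)<-0.06.$$

So for every $q>1$ sufficiently close to one, some mixing distribution satisfying (2) places the shape projection at least $0.06$ below the symmetric ones. At $q=1$ the same distribution places it strictly above them.

## 4. The threshold for the Friedman–Tukey index

The population Friedman–Tukey index of a standardized projection is $(\operatorname{Var}Y)^{1/2}\int f^2$, a constant multiple of $e^{J_2(Y)}$. Here we can compare all directions at every slant.

**Theorem 4.** *Consider mixing distributions with $E(S^2)<\infty$ and $f_0\in L^2$. The function $\Lambda_2$ has a unique positive zero $\lambda^\star$, and $15<\lambda^\star<16$. Moreover:*

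1. *Every maximizer of $J_2(\boldsymbol d'\boldsymbol X)$ gives either the shape projection or a symmetric projection.*
2. *If $\alpha_*\ge\lambda^\star$, the shape direction is a maximizer for every such mixing distribution.*
3. *If $\alpha_*<\lambda^\star$, there is a compactly supported mixing distribution satisfying (2) for which the maximizers are exactly the symmetric projections.*

**Proof.** Put $t=\delta^2$ and $\sigma=\sqrt{1-ct}$. By (4) and (9),

$$e^{\Delta_2}=\sigma(1+V),\qquad V=\frac{\int_0^\infty f_0^2\bar m^2}{\int_0^\infty f_0^2}.$$

Let $S_1,S_2$ be independent copies of $S$. Expanding the squares and applying (5), we get

$$V=b^2\,\frac{E\{(S_1^2+S_2^2)^{-1/2}\arctan(u\zeta)\}}{E\{(S_1^2+S_2^2)^{-1/2}\}},\qquad u=\frac{2S_1S_2}{S_1^2+S_2^2},\qquad\zeta=\frac t{2\sqrt{1-t}}.$$

We claim that, for any constants $u\in(0,1]$ and $c\in(0,b^2]$, the function $\arctan(u\zeta)$ is strictly convex in $1/\sigma$. Its derivative with respect to $1/\sigma$ is

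$$\frac{2u}c\cdot\frac{1+\zeta^2}{1+u^2\zeta^2}\cdot\frac{(1-ct)^{3/2}}{(2-t)\sqrt{1-t}}.$$

The middle factor is nondecreasing in $t$. Since $c<2/3$, the logarithmic derivative of the last factor is

$$\frac1{2-t}+\frac1{2-2t}-\frac{3c}{2(1-ct)}>\frac4{4-3t}-\frac1{1-2t/3}\ge0.$$

This proves the claim, so $V$ is strictly convex in $1/\sigma$. The map $\sigma\mapsto\sigma F(1/\sigma)$ is strictly convex whenever $F$ is. Hence $e^{\Delta_2}$ is strictly convex in $\sigma$, and its maximum can occur only at $\lambda=0$ or $\lambda=\alpha_*$. This is statement 1.

Along the sequence of Theorem 3, $V\to M_2^2$. The claim with $c=b^2$ therefore shows that $e^{\Lambda_2}=(1+M_2^2)\sqrt{1-b^2t}$ is convex in $\sqrt{1-b^2t}$. It equals one at $\lambda=0$, it is less than one for small $\lambda>0$ by (17), and it tends to $2\sqrt\kappa>1$ as $\lambda\to\infty$. Thus $\Lambda_2$ has exactly one positive zero, being negative before it and positive after it. Statements 2 and 3 now follow from statement 1 and Theorem 3.

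To locate the zero, put $I=b^2\int_0^{\pi/2}\sqrt{\sin\theta}\,d\theta\approx0.76276$. Formula (16) gives

$$I(1+\lambda^2)^{-1/4}\le1-M_2(\lambda)\le I\lambda^{-1/2}.$$

These bounds yield $e^{\Lambda_2(15)}<0.996$ and $e^{\Lambda_2(16)}>1.0009$. $\blacksquare$

The slants $\alpha_*=3$ and $\alpha_*=3\sqrt2$ used in the illustrations of Arevalillo and Navarro (2018) lie well below this threshold.

## 5. Summary and concluding remarks

We have determined which Rényi indices share the directional property that Arevalillo and Navarro established for skewness. When $E(S^2)$ and $E|\log S|$ are finite, the shape vector gives the projection of an SMSN vector that is farthest from normality in Kullback–Leibler divergence. For every other finite positive order, a weakly slanted contaminated skew-normal vector reverses the ranking of the projections, although it satisfies their moment condition.

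For $q>1$ we have found the exact worst-case difference between the shape projection and the symmetric ones. For $q=2$ we have also found the exact slant needed to guarantee that the shape direction is optimal. The corresponding thresholds for other orders, and the exact worst case for $q<1$, are not determined here.
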